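# Optimal Rates for Smooth Functionals of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Favaro, Hanin, Marinucci, Nourdin and Peccati proved that a Gaussian neural network of width $n$, viewed as a random function, is within $O(n^{-1/2})$ of its infinite width limit in the smooth distance $d_2$. Finite-dimensional marginals are now known to converge at rate $n^{-1}$. We show that the functional exponent $1/2$ nevertheless cannot be improved. For bias-free ReLU networks of any fixed depth on the sphere $\mathbb S^d$, $d\ge2$, we find the exact exponent, which is $\min\{1,\frac12+\frac3d\}$. In particular, the rate is $n^{-1}$ for $d\le5$ and polynomially slower for $d\ge7$. For tanh, GELU and similar activations, we prove that $1/2$ is the best exponent valid uniformly in the input dimension. The lower bounds extend to Sobolev spaces and to all Schatten variants of $d_2$.

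## 1. Introduction

A neural network with random weights is the starting point of training and the prior in Bayesian inference. When its hidden layers are wide, it is commonly replaced by a Gaussian process. This article concerns the error that this replacement causes in expectations of twice differentiable functionals.

**Definition 1.1 (Random Network on the Sphere).** Let $L\ge1$ and $d\ge2$, and let $\sigma:\mathbb R\to\mathbb R$ be Lipschitz. For $x\in\mathbb S^d\subset\mathbb R^{d+1}$, put
$$z^{(1)}(x)=W^{(1)}x,\qquad z^{(\ell+1)}(x)=W^{(\ell+1)}\sigma(z^{(\ell)}(x)),\quad 1\le\ell\le L,$$
where $z^{(\ell)}(x)\in\mathbb R^{n_\ell}$ and $n_{L+1}=1$. The weights are independent centered Gaussians, with variance $1$ in $W^{(1)}$ and $1/n_\ell$ in $W^{(\ell+1)}$. The **output** is $Z:=z^{(L+1)}$.

If $f$ is a centered Gaussian field with covariance $S$, write $TS(x,y):=\mathbb E[\sigma(f(x))\sigma(f(y))]$. Set
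$$K_0(x,y):=x\cdot y,\qquad K_\ell:=TK_{\ell-1}.$$
As the widths grow, $Z$ converges in law to the centered Gaussian field $\Gamma$ with covariance $K_L$; see [N] and [FHMNP, Theorem 1.3].

For widths of order $n$, [FHMNP, Theorem 3.12(1) and Remark 3.14] gives, under smoothness or non-degeneracy assumptions,
$$d_2(Z,\Gamma)\le Cn^{-1/2}.\tag{1.1}$$
Here $d_2$ tests against functionals whose Hessian is bounded in Hilbert–Schmidt norm. The same paper obtains the optimal rate $n^{-1}$ at one input. That rate has since been extended to finitely many inputs [T, CP], even in total variation. This leads to the following.

> **Question:** How far can the exponent $1/2$ in (1.1) be raised?

The proof of (1.1) conditions on the hidden layers, and so makes no use of the fact that the covariance fluctuations nearly average to zero. In finite dimensions, this cancellation is what turns $n^{-1/2}$ into $n^{-1}$. We determine how much of it survives in function space.

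### 1.1. Informal Overview of Results

1. **ReLU networks.** At every depth,
$$d_2(Z,\Gamma)=n^{-\min\{1,\ 1/2+3/d\}+o(1)}.$$
So (1.1) can be improved in each dimension, but no exponent above $1/2$ holds in all dimensions. See Theorem 3.1.
2. **General activations.** For the usual smooth activations, $\sup_d d_2(Z,\Gamma)=n^{-1/2+o(1)}$. See Theorem 3.2.
3. **Networks with their gradients.** For an explicit increasing $C^1$ activation, no exponent above $1/2$ holds in the Sobolev space of order one, whatever the dimension and depth. See Theorem 3.3.

The proofs rest on three tools.

- A convex test function detects that a random field has few parameters, and its Hessian has small trace (Lemma 5.1).
- Averaging over rotations of the hidden layers reduces convex lower bounds to the first layer (Lemma 5.2).
- A comparison inequality for conditionally Gaussian fields is quadratic in the fluctuations of the covariance (Proposition 5.5).

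### 1.2. Outline for Remainder of Article

Definitions are in §2, statements in §3, and a comparison with the literature in §4. We develop the tools in §5 and prove the theorems in §6.

## 2. Assumptions and Definitions

Let $\mu$ be the uniform probability on $\mathbb S^d$, and let $H:=L^2(\mu)$, with norm $\|\cdot\|$. Let $\Pi_k$ project onto the spherical harmonics of degree $k$. The Sobolev space $H^q$ has squared norm $\sum_k(1+k)^{2q}\|\Pi_kf\|^2$.

We identify kernels with integral operators. We write $(u\otimes v)(x,y)=u(x)v(y)$, and $\odot$ denotes the pointwise product of kernels. The Schatten norms are $\|\cdot\|_p$, so $p=1,2,\infty$ give the trace, Hilbert–Schmidt and operator norms. The conjugate exponent of $p$ is $p'$.

**Definition 2.1 (Smooth Distances).** For centered square-integrable random elements $X,Y$ of a separable Hilbert space, and $1\le p\le\infty$, let
$$\rho_p(X,Y):=\sup\Big\{|\mathbb Eg(X)-\mathbb Eg(Y)|:\ g\in C^2,\ \sup_f\|\nabla^2g(f)\|_p\le1\Big\},\qquad d_2:=\rho_2 .$$
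The space is $H$ by default. When it is $H^q$, we write $\rho_{p;q}$.

**Definition 2.2 (Admissible Activations).** Let $G\sim\mathcal N(0,1)$. A Lipschitz function $\sigma$ is **admissible** if $m(t):=t^{-1}\mathbb E[G\sigma(tG)]\ne0$ for every $t>0$.

Every non-constant monotone Lipschitz function is admissible. So are GELU and SiLU, whose odd parts are $t/2$.

Write $\phi^{(\ell)}_j:=\sigma(z_j^{(\ell)})$, let $\mathcal F_\ell$ be generated by the first $\ell$ weight matrices, and put
$$\Sigma_0:=K_0,\qquad \Sigma_\ell:=\frac1{n_\ell}\sum_{j=1}^{n_\ell}\phi^{(\ell)}_j\otimes\phi^{(\ell)}_j .$$
The following standard fact is immediate from Definition 1.1.

**Lemma 2.3.** *Given $\mathcal F_{\ell-1}$, the fields $z_j^{(\ell)}$ are independent centered Gaussian fields with covariance $\Sigma_{\ell-1}$. In particular, $\mathbb E[\Sigma_\ell\mid\mathcal F_{\ell-1}]=T\Sigma_{\ell-1}$.*

## 3. Main Results

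### 3.1. Notation and Setting for Main Results

Throughout, $n\le n_1,\dots,n_L\le c_1n$ for a fixed $c_1$, and $n$ is sufficiently large. Constants $c,C>0$ may depend on $\sigma$, $L$, $c_1$ and the exponents involved. They may also depend on $d$, except in Theorem 3.2, its proof, and §5.1.

In the notation of [FHMNP], our network has $C_b=0$, $C_W=1$, $n_0=d+1$ and inputs $\sqrt{n_0}\,x$. Other values of $C_W$ amount to rescaling $\sigma$ and the output. By **ReLU** we mean $\sigma(t)=\sqrt2\max\{t,0\}$.

### 3.2. ReLU networks

**Theorem 3.1.** *Let $\sigma$ be the ReLU, and fix $L\ge1$ and $d\ge2$.*

**(1)** *If $d\le5$, then $cn^{-1}\le d_2(Z,\Gamma)\le Cn^{-1}$.*

**(2)** *If $d\ge6$, then for every $2\le p\le\infty$ and $\epsilon>0$,*
$$c\,(n\log n)^{-\frac1p-\frac3d}\le\rho_p(Z,\Gamma)\le C_\epsilon\, n^{-\frac1p-\frac3d+\epsilon}.$$

**(3)** *For every $d\ge2$, $1\le p\le\infty$ and $0\le q<3/2$,*
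$$\rho_{p;q}(Z,\Gamma)\ge c\,(n\log n)^{-\frac1p-\frac{3-2q}d}.$$

The proof is in §6.1. Some comments follow.

(a) Proposition 5.4 of [FHMNP] bounds the distance from a scalar Gaussian mixture to a Gaussian by the variance of the conditional variance. Its direct analogue in function space is false. Indeed, $\mathbb E\|\Sigma_L-K_L\|_2^2\le C/n$ by Lemma 5.7. By Point (2), no general bound $d_2\le C(\mathbb E\|\Sigma-K\|_2^2)^\gamma$ with $\gamma>1/2$ can hold, even if $C$ depends on $K$.

(b) In infinite dimensions, $\rho_p$ controls convergence in law only for $p=\infty$ [BBCP]. Point (2) gives the exponent $3/d$ in that case. The definition in [BBCP] also bounds $\nabla g$. Our results hold with either definition, because the test functions in our lower bounds have uniformly bounded gradients.

(c) In $H^1$, Point (3) with $p=2$ rules out the rate $n^{-1}$ as soon as $d\ge3$.

(d) We do not determine the subpolynomial factors for $d\ge6$, prove matching upper bounds for $q>0$, or treat biases.

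### 3.3. General activations

**Theorem 3.2.** *Let $\sigma$ be admissible and not affine. Fix $L\ge1$ and $0<\delta<1$. There is $c>0$ such that, for all large $n$, all $n^\delta\le d\le n$ and all $1\le p\le\infty$,*
$$\rho_p(Z,\Gamma)\ge c\,(nd\log n)^{-1/p}.$$
*If $\sigma$ is also smooth with polynomially bounded derivatives, then*
$$\sup_{d\ge2}d_2(Z,\Gamma)=n^{-1/2+o(1)}.$$

When gradients are included, the dimension need not be large.

**Theorem 3.3.** *Let $\sigma(t)=t+\sum_{i\ge2}i^{-2}2^{-i}\cos(2^it)$. For every $L\ge1$, $d\ge2$ and $\epsilon>0$,*
$$\limsup_{n\to\infty}\ n^{1/2+\epsilon}\rho_{2;1}(Z,\Gamma)=\infty .$$

This activation is strictly increasing and has a bounded continuous derivative. Theorems 3.2 and 3.3 are proved in §6.2 and §6.3.

## 4. Related Work

The distance $d_2$ is due to Bourguin and Campese [BC]. Cammarota, Marinucci, Salvi and Vigogna [CMSV] applied it to shallow networks on the sphere and obtained a logarithmic rate for ReLU. The closest result to ours is (1.1). Vidotto and Zheng [VZ] also obtain $n^{-1/2}$ in $d_2$, for shallow networks with a scalar input, and leave open whether $n^{-1}$ holds in their setting. We know of no earlier improvement of (1.1) for ReLU, and of no lower bound for networks in $d_2$ larger than order $n^{-1}$.

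Functional Wasserstein estimates appear in [EMS, K, BGRS, FHMNP, WAG]. None of these is faster than $n^{-1/2}$. The $n^{-1}$ estimates of [T, CP] have constants that depend on the finite input set. Examples of slow convergence in infinite-dimensional central limit theorems are classical [Be], but they use specially constructed summands.

Several ingredients below are borrowed.

- Coupling through a square root of the covariance is used for networks in [BT, FHMNP].
- Expanding the covariance layer by layer, and exploiting its centering, follows [H, T].
- Parameter counting is a standard source of lower bounds in approximation theory [M], and testing against cosines comes from [FHMNP].
- We also use the soft maximum, the Moreau envelope, the fourth-moment case of Lust-Piquard's noncommutative Khintchine inequality, and a splitting modeled on Bony's paraproduct.

## 5. Preparatory results

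### 5.1. Convex test functions

**Lemma 5.1.** *Let $\mathcal V$ be a non-empty finite subset of the unit ball of a Euclidean space, with $\log|\mathcal V|\le N$ and $N\geq1$. Put $h(f):=\max_{v\in\mathcal V}\langle f,v\rangle$. For each $t>0$ there is a smooth, convex, 1-Lipschitz function $g$ such that*
$$|g-h|\le t,\qquad \|\nabla^2g\|_p\le N^{1/p}/t\quad(1\le p\le\infty).$$

*Proof.* The function $h_1(f):=\frac tN\log\sum_ve^{N\langle f,v\rangle/t}$ is smooth, convex and 1-Lipschitz, and $h\le h_1\le h+t$. Its Hessian is $N/t$ times the covariance of a probability measure on $\mathcal V$, so it has trace at most $N/t$. Set
$$g(f):=\min_u\Big\{h_1(u)+\frac{\|f-u\|^2}{2t}\Big\}.$$
Then $h_1-t/2\le g\le h_1$. The minimizer solves $u+t\nabla h_1(u)=f$, so it depends smoothly on $f$. With $A=\nabla^2h_1(u)$, we get
$$\nabla g(f)=\nabla h_1(u),\qquad\nabla^2g(f)=A(I+tA)^{-1}.$$
This Hessian is non-negative, with trace at most $N/t$ and operator norm at most $1/t$. Interpolation concludes the proof. ∎

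Let $\xi_\ell:=W^{(L+1)}\cdots W^{(\ell+1)}$, a row vector of length $n_\ell$, and let $\xi_{L+1}:=1$. Given $\xi_{\ell+1}$, the vector $\xi_\ell$ has law $\mathcal N(0,|\xi_{\ell+1}|^2I/n_\ell)$. Hence $\mathbb E|\xi_\ell|^2=1$, $\mathbb E|\xi_\ell|\ge c$, and all moments of $|\xi_\ell|$ are bounded. Put $Y_\ell:=\xi_\ell\,\sigma(z^{(\ell)})$, so that $Y_L=Z$.

**Lemma 5.2.** *Let $\sigma$ be admissible. There are $\bar m\ne0$ and $\eta_n'\to0$, independent of $d$, such that every convex 1-Lipschitz $g:H\to\mathbb R$ satisfies*
$$\mathbb Eg(Z)\ge\mathbb Eg(\bar mY_1)-\eta_n'.$$
*If the odd part of $\sigma$ is linear, one can take $\eta_n'=0$.*

*Proof.* Let $U_k$ be one coordinate of a uniform point on the sphere of radius $\sqrt k$ in $\mathbb R^k$. Put $m_k(t):=t^{-1}\mathbb E[U_k\sigma(tU_k)]$ for $t>0$, and $m_k(0):=0$. For a Haar orthogonal matrix $O$ and $z\in\mathbb R^k$,
$$\mathbb E[O^\top\sigma(Oz)]=m_k(|z|/\sqrt k)\,z.\tag{5.1}$$
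Indeed, the left side is fixed by every orthogonal map fixing $z$, so it is a multiple of $z$. Its inner product with $z$ gives the coefficient.

Let $\ell\ge2$. The vector $\xi_\ell$ and the field $z^{(\ell)}$ are independent, and both laws are invariant under the orthogonal group of $\mathbb R^{n_\ell}$. So $Y_\ell$ has the law of $\xi_\ell O^\top\sigma(Oz^{(\ell)})$. Also $\xi_\ell z^{(\ell)}=Y_{\ell-1}$. Jensen's inequality and (5.1) give, for each real $b$,
$$\mathbb Eg(bY_\ell)\ge\mathbb Eg\big(b\,m_{n_\ell}(r_\ell)\,Y_{\ell-1}\big),\qquad r_\ell(x):=|z^{(\ell)}(x)|/\sqrt{n_\ell}.$$

The law of $r_\ell(x)$ depends on neither $x$ nor $d$. By induction and the law of large numbers, it has bounded moments and converges in probability to $t_\ell:=K_{\ell-1}(x,x)^{1/2}>0$. Moreover $|m_k|\le\mathrm{Lip}(\sigma)$, and $m_k\to m$ locally uniformly on $(0,\infty)$. Therefore
$$\mathbb E\big\|(m_{n_\ell}(r_\ell)-m(t_\ell))Y_{\ell-1}\big\|^2=\mathbb E\big[(m_{n_\ell}(r_\ell(x))-m(t_\ell))^2\,r_\ell(x)^2\big]\to0 .$$
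This error is zero when the odd part of $\sigma$ is linear. Iterating from $\ell=L$ down to $\ell=2$ proves the claim, with $\bar m=\prod_{\ell=2}^Lm(t_\ell)$. ∎

**Proposition 5.3.** *Let $\sigma$ be admissible. There are $c>0$ and $\eta_n\to0$ such that the following holds for all large $n$ and all $d\le n$. Let $P=\Pi_k+\dots+\Pi_{k'}$ with $1\le k\le k'$, and put*
$$e:=\mathbb E\|P\phi_1^{(1)}\|,\qquad\lambda:=\|PK_LP\|_\infty,\qquad N:=nd\log n .$$
*If $e\ge\eta_n$ and $\lambda N\le ce^2$, then*
$$\rho_{p;q}(Z,\Gamma)\ge c\,k^{2q}e^2N^{-1/p}$$
*for all $p$, and all $q\ge0$ such that $Z$ and $\Gamma$ are square-integrable in $H^q$. If the odd part of $\sigma$ is linear, one can take $\eta_n=n^{-2}$.*

*Proof.* Put $Y=\bar mY_1$. Given $W^{(1)}$ and $\xi_2$, this field is centered Gaussian. The first and second moments of a Gaussian norm are comparable, so for some $c_0>0$,
$$\mathbb E\|PY\|\ge c_0\,\mathbb E\Big(\frac1{n_1}\sum_j\|P\phi_j^{(1)}\|^2\Big)^{1/2}\ge c_0e.$$
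Also $\mathbb E\|Y\|^2\le C$.

Let $\Omega_0$ be the event that the $n_1(d+2)$ entries of $\xi_1$ and $W^{(1)}$ all lie in $[-n,n]$. Their eighth moments are bounded, so $\mathbb P(\Omega_0^c)\le Cn^{-6}$. On $\Omega_0$, round these entries to multiples of $n^{-10}$. The resulting field $Y'$ takes at most $\exp(CN)$ values. Since $\sigma$ is Lipschitz, $\|Y-Y'\|\le Cn^{-8}$.

Let $\mathcal V$ consist of $0$ and the normalizations of the non-zero values of $PY'$. Define $h$ as in Lemma 5.1. Then $h\ge0$, and $h(Y)\ge\|PY\|-Cn^{-8}$ on $\Omega_0$. Cauchy–Schwarz on $\Omega_0^c$ and the Gaussian maximal inequality give
$$\mathbb Eh(Y)\ge c_0e-Cn^{-3},\qquad\mathbb Eh(\Gamma)\le\sqrt{2\lambda\log|\mathcal V|}\le C\sqrt{\lambda N}.$$

Apply Lemma 5.1 on the range of $P$ with $t=c_0e/8$, and compose the resulting function with $P$. Call it $g$. Take $\eta_n=\max\{n^{-2},\sqrt{\eta_n'}\}$ and $c$ small. By Lemma 5.2,
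$$\mathbb Eg(Z)-\mathbb Eg(\Gamma)\ge c_0e-2t-Cn^{-3}-\eta_n'-C\sqrt{\lambda N}\ge c_0e/4 .$$
In $H$ we have $\|\nabla^2g\|_p\le CN^{1/p}/e$. Since $g$ depends only on degrees at least $k$, its Hessian in $H^q$ satisfies this bound with an extra factor $k^{-2q}$. Normalizing $g$ proves the claim. ∎

The normalized test function has gradient at most $Ck^qe\le C\,\mathbb E\|\phi_1^{(1)}\|_{H^q}$ in $H^q$. This justifies comment (b) in §3.2.

### 5.2. Comparison of conditionally Gaussian random elements

Let $X_1,X_2$ be centered Gaussian elements with covariances $S_1,S_2$. Gaussian interpolation gives
$$\rho_p(X_1,X_2)\le\tfrac12\|S_1-S_2\|_{p'}.\tag{5.2}$$
See [FHMNP, Proposition 5.13] and [BBCP, Proposition 2]; the proof uses only the bound on the Hessian. By Hölder's inequality we also have
$$\|S\|_{p'}\le(\operatorname{rank}S)^{1/2-1/p}\|S\|_2\qquad(p\ge2).\tag{5.3}$$

**Lemma 5.4.** *Let $V_1,\dots,V_k$ be independent, centered, square-integrable elements of $H$. If $p\ge2$ and $g\in C^2$ satisfies $\|\nabla^2g\|_p\le1$, then for every $y\in H$,*
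$$\Big|\mathbb Eg\Big(y+\sum_jV_j\Big)-g(y)\Big|\le Ck^{\frac12-\frac1p}\Big(\mathbb E\Big\|\sum_jV_j\otimes V_j\Big\|_2^2\Big)^{1/2},$$
*where $C$ is absolute.*

*Proof.* The function $\Phi_0(u):=\mathbb Eg(y+\sum_ju_jV_j)$ is $C^2$ on $\mathbb R^k$. By independence and centering, $\partial_j\Phi_0=0$ on $\{u_j=0\}$. Hence, for $i\ne j$, the derivative $\partial_i\partial_j\Phi_0$ vanishes on both $\{u_i=0\}$ and $\{u_j=0\}$. It follows that $\Phi(u):=\Phi_0(|u_1|,\dots,|u_k|)$ is also $C^2$.

Let $u_j(t)$ be independent Brownian motions started at $0$, independent of the $V_j$, and stopped at their exit times $\tau_j$ from $(-1,1)$. Itô's formula gives
$$\Phi(1,\dots,1)-\Phi(0)=\frac12\int_0^\infty\mathbb E\Big\langle\nabla^2g\Big(y+\sum_j|u_j(t)|V_j\Big),\ \sum_j\mathbf 1_{\{\tau_j>t\}}V_j\otimes V_j\Big\rangle dt .$$
Since $\langle V_i\otimes V_i,V_j\otimes V_j\rangle\ge0$, we have
$$\mathbb E\Big\|\sum_j\mathbf 1_{\{\tau_j>t\}}V_j\otimes V_j\Big\|_2^2\le\mathbb P(\tau_1>t)\,\mathbb E\Big\|\sum_jV_j\otimes V_j\Big\|_2^2 .$$
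Now use (5.3) and the exponential tail of $\tau_1$. ∎

For a finite family $\mathbf A=(A_j)$ of Hilbert–Schmidt operators, define
$$[\![\mathbf A]\!]^4:=\Big\|\sum_jA_jA_j^*\Big\|_2^2+\Big\|\sum_jA_j^*A_j\Big\|_2^2+\sum_{i,j}\langle A_i,A_j\rangle^2 .$$
The three terms are fourth powers of Schatten 4-norms: those of the row $(A_j)$, of the column $(A_j)$, and of the map $c\mapsto\sum_jc_jA_j$. So $[\![\cdot]\!]$ is a norm. For bounded operators $U,U'$ it satisfies
$$[\![(UA_jU')]\!]\le\|U\|_\infty\|U'\|_\infty[\![\mathbf A]\!],\qquad[\![\mathbf A]\!]^4\le3\Big(\sum_j\|A_j\|_2^2\Big)^2.\tag{5.4}$$

**Proposition 5.5.** *Let $(\mathcal F_\ell)_{0\le\ell\le L}$ be any filtration. Let $X$ be square-integrable and, given $\mathcal F_L$, centered Gaussian with covariance $\Sigma$. Let $X_0$ be centered Gaussian with covariance $K$. Suppose that*
$$\Sigma=K+AK^{1/2}+K^{1/2}A^*+D,\qquad A=\sum_{\ell=1}^L\sum_jA_{\ell,j},$$
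*and that:*

- *each family $\mathbf A_\ell=(A_{\ell,j})_j$ is $\mathcal F_\ell$-measurable and has at most $r$ members, which are independent and centered given $\mathcal F_{\ell-1}$;*
- *all $A_{\ell,j}$ vanish on a fixed closed subspace of codimension at most $r$.*

*Then, for $2\le p\le\infty$,*
$$\rho_p(X,X_0)\le\tfrac12\mathbb E\|D\|_{p'}+C_L\,r^{\frac12-\frac1p}\sum_\ell\big(\mathbb E[\![\mathbf A_\ell]\!]^4\big)^{1/2}.$$

*Proof.* Let $\Xi$ be an independent white noise on $H$. The element $X':=(K^{1/2}+A)\Xi$ has conditional covariance $\Sigma-D+AA^*$. Applying (5.2) conditionally, and then (5.3), we get
$$\rho_p(X,X')\le\tfrac12\mathbb E\|D\|_{p'}+\tfrac12r^{\frac12-\frac1p}\,\mathbb E\|A\|_4^2 .$$

Let $\epsilon_j$ be independent signs and $(A_j)$ a deterministic family. Expand the trace and use $|\operatorname{Tr}(B^2)|\le\|B\|_2^2$ to obtain
$$\mathbb E\Big\|\sum_j\epsilon_jA_j\Big\|_4^4\le\Big\|\sum_jA_jA_j^*\Big\|_2^2+2\sum_{i,j}\|A_iA_j^*\|_2^2\le2[\![\mathbf A]\!]^4 .$$
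Conditional symmetrization then gives $\mathbb E\|\sum_jA_{\ell,j}\|_4^4\le32\,\mathbb E[\![\mathbf A_\ell]\!]^4$. This bounds $\mathbb E\|A\|_4^2$ as required.

It remains to pass from $K^{1/2}\Xi$, which has the law of $X_0$, to $X'$. Add the layers in increasing order. At layer $\ell$, condition on $(\Xi,\mathcal F_{\ell-1})$ and apply Lemma 5.4 to $V_j=A_{\ell,j}\Xi$. The resulting term is controlled by Wick's formula:
$$\mathbb E_\Xi\sum_{i,j}\langle A_i\Xi,A_j\Xi\rangle^2\le\sum_{i,j}\big(\langle A_i,A_j\rangle^2+2\|A_i^*A_j\|_2^2\big)\le2[\![\mathbf A]\!]^4.\qquad∎$$

### 5.3. Covariance estimates for ReLU networks

In this subsection $\sigma$ is the ReLU. We fix $0<\delta<1/12$ and put $s:=3/2-\delta$.

The arc-cosine formula of Cho and Saul (see [BB, §2.1]) says that $T$ preserves the diagonal of a kernel and replaces each correlation $t$ by $\kappa(t)$, where
$$\kappa(\cos\theta)=1-\int_0^\theta(1-u/\pi)\sin u\,du,\qquad\kappa'(\cos\theta)=1-\theta/\pi\qquad(0\le\theta\le\pi).$$
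The integral is $\theta^2$ times a smooth positive function, and it is at most $1$. Hence $\kappa(\cos\theta)=\cos F(\theta)$ for a smooth map $F:[0,\pi]\to[0,\pi/2]$ with $F(0)=F'(\pi)=0$.

We have $K_\ell(x,y)=\kappa_\ell(x\cdot y)$, where $\kappa_\ell$ is the $\ell$-th iterate of $\kappa$. By [Ba] and [BB, Theorem 1 and Corollary 2], for $\ell\ge1$,
$$K_\ell=\sum_k\lambda_{\ell,k}\Pi_k,\qquad\lambda_{\ell,k}\asymp(1+k)^{-d-3},\tag{5.5}$$
except that $\lambda_{1,k}=0$ for odd $k\ge3$. Positivity for small $k$ can be read off the Taylor coefficients. Those of $\kappa$ are positive in degree one and in even degrees, and zero otherwise. So those of $\kappa_\ell$ are all positive when $\ell\ge2$.

**Lemma 5.6.** *Let $\phi=\phi_j^{(\ell)}$ and $X_j:=\sup|\phi|+\|\phi\|_{H^s}$. For every $r\geq1$,*
$$\mathbb EX_j^r\le C_r,\qquad\mathbb E|\phi(x)-\phi(y)|^r\le C_r|x-y|^r .$$
*Moreover, $\|\phi^2\|_{H^s}\le CX_j^2$.*

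*Proof.* Bourdaud and Meyer [BM] proved that $\|\,|f|\,\|_{H^s(\mathbb R^d)}\le C\|f\|_{H^s(\mathbb R^d)}$ for $0<s<3/2$. A non-negative partition of unity transfers this to the sphere. Thus $\|\sigma(f)\|_*\le C\|f\|_*$ whenever $\|f\|_*$ is one of the Hilbertian seminorms $|f(x)|$, $|f(x)-f(y)|$ or $\|f\|_{H^s}$. For each of them, Lemma 2.3 gives
$$\mathbb E\|z_1^{(\ell+1)}\|_*^{2r}\le C_r\,\mathbb E\Big(\frac1{n_\ell}\sum_j\|\phi_j^{(\ell)}\|_*^2\Big)^r\le C_r\,\mathbb E\|\phi_1^{(\ell)}\|_*^{2r}.$$
Induction on $\ell$ bounds these moments, and Kolmogorov's criterion bounds those of the supremum. The last claim is the product estimate in $H^s\cap L^\infty$. ∎

We next linearize the covariance recursion. For $1\le\ell\le m\le L$, define functions of $t=x\cdot y$ by
$$\omega:=\prod_{i=\ell}^{m-1}\kappa'(\kappa_i),\qquad\beta:=\tfrac12(\kappa_m-\kappa_\ell\,\omega),\qquad\alpha:=\omega+2\beta=\kappa_m+(1-\kappa_\ell)\omega .$$
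Put
$$\begin{aligned}J_{\ell,m}S(x,y)&:=\omega\,S(x,y)+\beta\,[S(x,x)+S(y,y)]\\&\;=\alpha\,S(x,y)+\beta\,[S(x,x)+S(y,y)-2S(x,y)].\end{aligned}\tag{5.6}$$
These maps preserve the diagonal. Substitution shows that $J_{\ell,\ell}=\mathrm{Id}$ and $J_{m,m+1}J_{\ell,m}=J_{\ell,m+1}$. Finally, let $M_\ell:=\Sigma_\ell-T\Sigma_{\ell-1}$.

In the next lemma, $O(n^{-\gamma})$ denotes a random variable whose $L^r$ norm is at most $C_rn^{-\gamma}$ for every finite $r$, uniformly in $x,y$.

**Lemma 5.7.** *We have $M_\ell(x,y)=O(n^{-1/2})$, and*
$$\Sigma_m-K_m=\sum_{\ell=1}^mJ_{\ell,m}M_\ell+\mathcal R_m,\qquad\mathcal R_m(x,y)=O(n^{-1}).$$

*Proof.* The first claim follows from Lemma 5.6 and the conditional Marcinkiewicz–Zygmund inequality.

Fix $x,y$, and view a covariance $S$ on $\{x,y\}$ as the Gram matrix of two vectors. Let $\chi(S)$ be their distance and $\theta(S)$ their angle, with $\theta(S)=0$ if either vector vanishes. Put $\nu(S):=|S(x,x)-1|+|S(y,y)-1|$. Normalizing the two vectors shows that
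$$|2\sin(\theta(S)/2)-\chi(S)|\le\nu(S).\tag{5.7}$$
Since $T$ preserves the diagonal, $\nu(\Sigma_\ell)=O(n^{-1/2})$.

Given $\mathcal F_{\ell-1}$, the variable $\chi(\Sigma_\ell)^2$ is an average of i.i.d. terms. They have mean $\chi(T\Sigma_{\ell-1})^2$ and $L^r$ norm at most $C_r\chi(\Sigma_{\ell-1})^2$. The odd and even parts of $\sigma(t)=(t+|t|)/\sqrt2$ give uncorrelated increments, so $\chi(TS)^2\ge\chi(S)^2/2$. It follows that
$$\chi(\Sigma_\ell)-\chi(T\Sigma_{\ell-1})=O(n^{-1/2}).$$
Both kernels here are non-negative, so their angles lie in $[0,\pi/2]$. By (5.7), $\theta(\Sigma_\ell)=F(\theta(\Sigma_{\ell-1}))+O(n^{-1/2})$. Induction gives $\theta(\Sigma_\ell)-\theta(K_\ell)=O(n^{-1/2})$.

Now let $\varrho:=(\Sigma_m(x,x)\Sigma_m(y,y))^{1/2}$ and $\theta:=\theta(\Sigma_m)$. Then
$$\Sigma_m(x,y)=\varrho\cos\theta,\qquad T\Sigma_m(x,y)=\varrho\,\kappa(\cos\theta),$$
and $\varrho=\frac12[\Sigma_m(x,x)+\Sigma_m(y,y)]+O(n^{-1})$. Both displayed expressions are smooth in $\theta\in[0,\pi]$. Expand them to first order at $(\varrho,\theta)=(1,\theta(K_m))$, and subtract $\kappa'(K_m(x,y))$ times the first from the second. The terms linear in $\theta$ cancel, leaving
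$$T\Sigma_m-K_{m+1}=J_{m,m+1}(\Sigma_m-K_m)+O(n^{-1}).$$
Add $M_{m+1}$ and iterate, starting from $\Sigma_1-K_1=M_1$. ∎

From now on $a,b$ range over $1,2,4,\dots$. Put $Q_a:=\sum_{k\ge a}\Pi_k$ for $a\ge2$, and $Q_1:=Q_{1/2}:=I$. If $\pi$ is a polynomial of degree at most $a/2$, then
$$Q_a(\pi f)=Q_a(\pi\,Q_{a/2}f),\qquad\text{and}\qquad Q_a\pi=0\ \text{ if }a\ge2.\tag{5.8}$$

**Lemma 5.8.** *Let $J=J_{\ell,m}$, $\phi=\phi_j^{(\ell)}$ and $a\le b$. Put $u_j:=Q_{b/2}\phi$ and $v_j:=Q_{a/2}\phi$. There is a deterministic positive semi-definite kernel $\omega_a$, with $\omega_a(x,x)\le1$, such that*
$$Q_b\,J(\phi\otimes\phi)\,Q_a=Q_b[\omega_a\odot(u_j\otimes v_j)]Q_a+B_j,\qquad(\mathbb E\|B_j\|_2^4)^{1/4}\le Ca^{-1-d/2}b^{-s}.$$

*Proof. Step 1: polynomial approximation.* Since $\ell\ge1$, both $\alpha(\cos\theta)$ and $\beta(\cos\theta)$ are smooth functions of $F(\theta)$. So they are smooth on $[0,\pi]$, with zero derivative at $\pi$. By its formula, $\alpha(\cos\theta)$ also has zero derivative at $0$.

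Let $\psi$ be an even Schwartz function whose Fourier transform is supported in $[-\frac12,\frac12]$ and equals $1$ near $0$. For $a\ge2$, convolve the two periodic functions of $\theta$ with $a\psi(a\,\cdot)$. This produces polynomials $\alpha_a,\beta_a$ in $\cos\theta$, of degree at most $a/2$. Put $\alpha_1=\beta_1=0$.

Let $\theta_*=\min\{\theta,\pi-\theta\}$, and expand either periodic function at $\theta$ to order $d+5$. The remainder at $\theta+h$ is at most $C|h|^{d+6}$ for $|h|<\theta_*$, and at most $C(|h|^i+|h|^{d+6})$ otherwise. Here $i=1$ for $\beta$ when $\theta<\pi/2$, and $i=3$ in all other cases. The convolution reproduces polynomials, so the approximation error is at most $Ca^{-i}(1+a\theta_*)^{-d-3}$.

Integrating against $\sin^{d-1}\theta\,d\theta$ gives, in $L^2(\mu(dy))$ for each fixed $x$,
$$\|\alpha-\alpha_a\|+\big\||x-y|^2(\beta-\beta_a)\big\|\le Ca^{-3-d/2},\qquad\|\beta-\beta_a\|\le Ca^{-1-d/2}.\tag{5.9}$$

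The function $\omega$ has non-negative Taylor coefficients and $\omega(1)=1$. Let $\omega_a$ be its spherical harmonic expansion truncated at degree $a/2$. This kernel is positive semi-definite, with diagonal at most $1$. It is a best $L^2$ approximation, so
$$\|\omega-\omega_a\|\le\|\omega-(\alpha_a-2\beta_a)\|\le Ca^{-1-d/2}.\tag{5.10}$$

*Step 2: splitting.* Define $J^b$ by the second line of (5.6), with $\alpha_b,\beta_b$ in place of $\alpha,\beta$. Then
$$(J-J^b)(\phi\otimes\phi)=(\alpha-\alpha_b)\phi(x)\phi(y)+(\beta-\beta_b)(\phi(x)-\phi(y))^2 .$$
By (5.9) and Lemma 5.6, its Hilbert–Schmidt norm is at most $Cb^{-3-d/2}\le Ca^{-1-d/2}b^{-s}$ in $L^4(\mathbb P)$.

Applying (5.8) in the variable $x$, we get
$$Q_bJ^b(\phi\otimes\phi)=Q_b\big[(\alpha_b-2\beta_b)\odot(u_j\otimes\phi)+\beta_b\odot(Q_{b/2}(\phi^2)\otimes1)\big].$$
Replace $\alpha_b-2\beta_b$ by $\omega_a$, and $\beta_b$ by $\beta_a$. By (5.9) and (5.10), the Hilbert–Schmidt error is at most
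$$Ca^{-1-d/2}\big(\|u_j\|\sup|\phi|+\|Q_{b/2}(\phi^2)\|\big)\le Ca^{-1-d/2}b^{-s}X_j^2 .$$
Finally, multiply on the right by $Q_a$ and apply (5.8) in the variable $y$. The term containing $\beta_a$ vanishes, and in the other term $\phi$ may be replaced by $v_j$. ∎

Let $R$ be the largest power of two with $R^{\max\{d,4s\}}\le n$. Thus $R^{4s}\asymp n$ if $d\le5$, and $R^d\asymp n$ if $d\ge6$.

**Lemma 5.9.** *For $1\le m\le L$ and $b\le R$,*
$$\mathbb E\|Q_b(\Sigma_m-K_m)Q_b\|_2^2\le Cn^{-1}b^{-4s}.\tag{5.11}$$
*Moreover, the neurons $\phi_j=\phi_j^{(m)}$ satisfy*
$$\mathbb E\sum_{i,j}X_i^2X_j^2\,\langle Q_{b/2}\phi_i,Q_{b/2}\phi_j\rangle^2\le Cn^2\,b^{4\delta-4s-d}.\tag{5.12}$$

*Proof.* Lemma 5.8 with $a=b$ gives $\mathbb E\|Q_bJ_{\ell,m}(\phi^{(\ell)}_j\otimes\phi^{(\ell)}_j)Q_b\|_2^2\le Cb^{-4s}$. The kernel $J_{\ell,m}M_\ell$ is an average of such terms, conditionally centered and conditionally independent. By Lemma 5.7, the left side of (5.11) is therefore at most $C(n^{-1}b^{-4s}+n^{-2})$. Since $b^{4s}\le n$, this proves (5.11).

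By (5.5), $\|Q_bK_m\|_2^2\le Cb^{-6-d}$. Together with (5.11) and $b^d\le n$, this yields
$$\mathbb E\sum_{i,j}\langle Q_{b/2}\phi_i,Q_{b/2}\phi_j\rangle^2=n_m^2\,\mathbb E\|Q_{b/2}\Sigma_mQ_{b/2}\|_2^2\le Cn^2b^{-4s-d}.$$
This handles the terms of (5.12) with $X_i,X_j\le b^\delta$. By Lemma 5.6, each remaining term contributes at most
$$Cb^{-4s}\,\mathbb E\big[X_i^4X_j^4\,\mathbf 1_{\{\max(X_i,X_j)>b^\delta\}}\big]\le Cb^{-4s-d}.\qquad∎$$

## 6. Proof of the main results

### 6.1. Proof of Theorem 3.1

**Lower bounds in Points (2) and (3).** Apply Proposition 5.3 with $P=\Pi_k+\dots+\Pi_{2k-1}$. Let $w$ be the first row of $W^{(1)}$. By homogeneity and rotation invariance, $\|P\phi_1^{(1)}\|$ is a deterministic multiple of $|w|$. So (5.5) gives
$$e^2\asymp\operatorname{Tr}(PK_1)\asymp k^{-3},\qquad\lambda\le Ck^{-d-3}.$$
The odd part of $\sigma$ is linear. Both hypotheses of the proposition therefore hold for $k=\lceil(C_0N)^{1/d}\rceil$ with $C_0$ large. We conclude that $\rho_{p;q}\ge ck^{2q-3}N^{-1/p}$. This is Point (3), and $q=0$ gives the lower bound in Point (2).

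**Lower bound in Point (1).** Given $\mathcal F_L$, the variable $\langle Z,1\rangle$ is centered Gaussian with variance
$$V=\frac1{n_L}\sum_jI_j^2,\qquad I_j:=\langle\phi_j^{(L)},1\rangle .$$
Put $v=\langle K_L1,1\rangle$ and $g(f)=\cos(\sqrt2\langle f,1\rangle)-2\exp(-v/2)\cos\langle f,1\rangle$. Its gradient and its rank-one Hessian have norm at most $4$. Moreover,
$$\mathbb Eg(Z)-\mathbb Eg(\Gamma)=\mathbb E\big(\exp(-V/2)-\exp(-v/2)\big)^2\ge c\,\mathbb E\big[(V-v)^2-(V-v)^4\big].$$
Lemma 5.7 gives $\mathbb E(V-v)^4\le Cn^{-2}$. On the other hand,
$$\mathbb E(V-v)^2\ge\mathbb E\operatorname{Var}(V\mid\mathcal F_{L-1})=\frac1{2n_L}\mathbb E(I_1^2-I_2^2)^2 .$$

The last expectation is a combination of integrals of four-point moments, which converge boundedly. Its limit is $2\operatorname{Var}(I^2)$, where $I=\langle\sigma(\Gamma'),1\rangle$ and $\Gamma'$ is centered Gaussian with covariance $K_{L-1}$. This variance is positive. Indeed, $\mathbb EI>0$, while $I$ is a continuous functional that vanishes at $0$, and $0$ lies in the support of $\Gamma'$. Hence $d_2(Z,\Gamma)\ge c/n$.

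**Upper bounds.** We apply Proposition 5.5 with $K=K_L$ and $\Sigma=\Sigma_L$.

*Step 1: decomposition of the covariance.* Put $P_a:=Q_a-Q_{2a}$ for $a<R$, and $P_R:=Q_R$. Let $K^{-1/2}$ be the inverse square root on the orthogonal complement of $\ker K$, and zero on $\ker K$. By (5.5),
$$\|P_aK^{-1/2}\|_\infty\le Ca^{(d+3)/2}\qquad(a<R).\tag{6.1}$$
For a symmetric kernel $S$, define
$$\mathcal T(S):=\sum_{a<b\le R}P_bSP_aK^{-1/2}+\frac12\sum_{a<R}P_aSP_aK^{-1/2}.$$
In each block, $K^{-1/2}$ acts only on the lower of the two frequencies. If $S$ vanishes on $\ker K$, then
$$\mathcal T(S)K^{1/2}+K^{1/2}\mathcal T(S)^*=S-Q_RSQ_R .$$
This applies to $S=\sum_\ell J_{\ell,L}M_\ell$. For $L\ge2$, $\ker K$ is trivial. For $L=1$, every neuron is almost surely orthogonal to $\ker K$.

Let $A_{\ell,j}$ be $n_\ell^{-1}\mathcal T\big(J_{\ell,L}(\phi_j^{(\ell)}\otimes\phi_j^{(\ell)})\big)$ minus its conditional expectation given $\mathcal F_{\ell-1}$. By Lemma 5.7, the hypotheses of Proposition 5.5 hold with
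$$D=Q_R(\Sigma_L-K_L)Q_R+(\mathcal R_L-Q_R\mathcal R_LQ_R).$$
We may take $r\le Cn$, because $I-Q_R$ has rank at most $CR^d\le Cn$.

*Step 2: the term $D$.* By (5.11), the first part of $D$ has expected Hilbert–Schmidt norm at most $Cn^{-1/2}R^{-2s}$. Its expected trace norm is at most
$$\mathbb E\|Q_R\phi_1^{(L)}\|^2+\operatorname{Tr}(Q_RK)\le CR^{-2s}.$$
The second part has rank at most $Cn$ and expected Hilbert–Schmidt norm at most $C/n$.

Use $\|\cdot\|_{p'}\le\|\cdot\|_1^{1-2/p}\|\cdot\|_2^{2/p}$ for the first part and (5.3) for the second. Since $R^{4s}\le n$, we obtain
$$\mathbb E\|D\|_{p'}\le Cn^{-1/p}R^{-2s}.\tag{6.2}$$

*Step 3: the quadratic term.* Fix $\ell$ and $a\le b\le R$. In the notation of Lemma 5.8, put $\Theta_j:=\omega_a\odot(u_j\otimes v_j)$. Cauchy–Schwarz for the positive semi-definite kernel $\omega_a$ gives
$$\|\Theta_j^*f\|^2=\int v_j(y)^2\Big(\int\omega_a(x,y)u_j(x)f(x)\,\mu(dx)\Big)^2\mu(dy)\le\|v_j\|^2\big\langle[\omega_a\odot(u_j\otimes u_j)]f,f\big\rangle .$$
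Since $|\omega_a|\le1$, pointwise multiplication by $\omega_a$ contracts the Hilbert–Schmidt norm. Summing over $j$, we deduce
$$\Big\|\sum_j\Theta_j\Theta_j^*\Big\|_2^2\le\sum_{i,j}\|v_i\|^2\|v_j\|^2\langle u_i,u_j\rangle^2 .$$
The same bound holds for $\sum_j\Theta_j^*\Theta_j$, with $u$ and $v$ exchanged. The map $c\mapsto\sum_j c_j\Theta_j$ is the map $c\mapsto\sum_j c_ju_j\otimes v_j$ followed by a contraction. Comparing Schatten 4-norms gives
$$\sum_{i,j}\langle\Theta_i,\Theta_j\rangle^2\le\sum_{i,j}\langle v_i,v_j\rangle^2\langle u_i,u_j\rangle^2 .$$

We have $\|v_j\|\le CX_ja^{-s}$ and $\|u_j\|\le CX_jb^{-s}$. Applying (5.12) at the scales $a$ and $b$ yields
$$\mathbb E[\![(\Theta_j)]\!]^4\le Cn^2(ab)^{-4s}a^{4\delta-d}.$$
By (5.4) and Lemma 5.8, we also have $\mathbb E[\![(B_j)]\!]^4\le Cn^2a^{-4-2d}b^{-4s}$.

The normalization of $A_{\ell,j}$ and (6.1) multiply these two bounds by $Cn^{-4}a^{2d+6}$. Since $d\ge2$, both products are at most $Cn^{-2}a^{d+8\delta}b^{-4s}$. Conditional centering at most doubles the $L^4$ norm of $[\![\cdot]\!]$. Summing over the blocks, we get
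$$\big(\mathbb E[\![\mathbf A_\ell]\!]^4\big)^{1/4}\le Cn^{-1/2}\sum_{a\le b\le R}a^{d/4+2\delta}b^{-s}\le Cn^{-1/2}\sum_{a\le R}a^{(d-6)/4+3\delta}.\tag{6.3}$$

*Step 4: conclusion.* Suppose that $d\le5$ and $p=2$. The dyadic sum in (6.3) is bounded, because $\delta<1/12$. Also $R^{2s}\asymp n^{1/2}$. Proposition 5.5 and (6.2) give $d_2(Z,\Gamma)\le C/n$.

Suppose that $d\ge6$, so that $R^d\asymp n$. The square of (6.3) is then at most $Cn^{-1/2}R^{-3+6\delta}$. Proposition 5.5 and (6.2) give
$$\rho_p(Z,\Gamma)\le Cn^{-1/p}R^{-3+6\delta}\le Cn^{-\frac1p-\frac3d+\delta}.$$
Since $\delta$ can be arbitrarily small, the proof is complete. ∎

### 6.2. Proof of Theorem 3.2

A Lipschitz function that is not affine is not a polynomial. We can therefore fix $k>1+1/\delta$ such that the $k$-th normalized Hermite coefficient $\hat\sigma_k$ of $\sigma$ is non-zero. Take $P=\Pi_k$ in Proposition 5.3.

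The rank of $P$ is at least $d^k/k!$, and $\operatorname{Tr}K_L$ does not depend on $d$. Since $K_L$ is a multiple of the identity on the range of $P$, we get $\lambda\le Cd^{-k}$. Thus $\lambda N\le Cd^{1-k}n\log n\to0$, uniformly over $d\ge n^\delta$.

Let $U=U_{d+1}$ be as in the proof of Lemma 5.2, and let $\pi_k$ be its $k$-th orthonormal polynomial. With $w$ the first row of $W^{(1)}$,
$$\|\Pi_k\phi_1^{(1)}\|=\big|\mathbb E_U\big[\sigma\big(U|w|/\sqrt{d+1}\big)\,\pi_k(U)\big]\big| .$$
As $d\to\infty$, the law and the moments of $U$ converge to those of a standard Gaussian. So $\pi_k$ converges coefficientwise to the normalized Hermite polynomial. Also $|w|/\sqrt{d+1}\to1$ in $L^1$. Hence $e\to|\hat\sigma_k|>0$, and Proposition 5.3 gives the lower bound.

Now let $\sigma$ be smooth with polynomially bounded derivatives. In a fixed dimension, Hanin's estimates ([H], restated in [FHMNP, Theorem 5.1(1)]) give
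$$\sup_{x,y}\mathbb E\big(\Sigma_L(x,y)-K_L(x,y)\big)^2\le C/n .$$
This expectation depends only on $x\cdot y$, so the constant for $d=2$ serves for all $d$. Applying (5.2) conditionally gives $\sup_dd_2(Z,\Gamma)\le Cn^{-1/2}$. For the reverse inequality, take $d=\lceil n^\delta\rceil$ with $\delta$ arbitrarily small. ∎

### 6.3. Proof of Theorem 3.3

The odd part of $\sigma$ is $t$, so Proposition 5.3 applies with $\eta_n=n^{-2}$. Since $\sigma$ is Lipschitz, the increments of $Z$ and $\Gamma$ have variance at most $C|x-y|^2$. Both fields are therefore square-integrable in $H^1$.

For dyadic $k$, take $P=\Pi_k+\dots+\Pi_{2k-1}$, and write $e_k,\lambda_k$ for the quantities in Proposition 5.3. Each $\Pi_j$ has rank at least $j$. So $\mathbb E\|\Gamma\|_{H^1}^2<\infty$ implies $\lambda_k\le Ck^{-3}$.

Fix $0<\delta<1/12$, and let $\psi\in C_c^\infty(\mathbb R)$ be non-zero. For $|u|\le1$,
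$$\widehat{\psi\sigma}(2^i+u)=\tfrac12i^{-2}2^{-i}\hat\psi(u)+O(2^{-10i}).$$
Hence $\sigma$ is not of class $H^{1+\delta}$ on any interval. For $w\ne0$, the function $w\cdot x$ is a local coordinate on the sphere near its zero set. Thus $\phi_1^{(1)}\notin H^{1+\delta}$ almost surely.

It follows that $\sum_kk^{1+\delta}e_k=\infty$, the sum being over dyadic $k$. So $e_k\ge k^{-1-2\delta}$ for infinitely many dyadic $k$.

For these $k$, take $n=\lceil k^{2/3}\rceil$. Then $e_k\ge n^{-2}$ and $\lambda_kN\le Ck^{-7/3}\log k=o(e_k^2)$. Proposition 5.3 gives
$$\rho_{2;1}(Z,\Gamma)\ge ck^{-4\delta}N^{-1/2}\ge c\,n^{-1/2-6\delta}(\log n)^{-1/2}.$$
Choosing $6\delta<\epsilon$ concludes the proof. ∎
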